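# Periodic inputs that admit no exact model reduction of bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an analytic input *preservable* if some minimal bilinear system has the same response to it as a bilinear system of lower order. We classify the preservable inputs among those which, together with their derivatives, trace an algebraic curve. Such an input fails to be preservable exactly when the forms $dt,u_1dt,\dots,u_mdt$ are holomorphic and linearly independent on the associated compact Riemann surface. A single response then determines every bilinear system, of any order, up to input-output equivalence. For an explicit periodic input, $4mn^2$ Taylor coefficients of the response suffice for systems of order at most $n$. For one output this is optimal within a factor of four. We also prove that no nonzero solution of the Van der Pol equation is preservable. The same holds for almost every trajectory of almost every polynomial signal generator of dimension at least three and degree at least two, read through a nonzero scalar linear output.

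## 1. Introduction

Moment matching is often justified by the inputs on which it makes no error. For bilinear systems, Petreczky, Wisniewski and Leth (2016) showed that matching Fliess coefficients on a nice selection preserves the responses to a class of switching inputs. Their condition is that all iterated integrals outside the selection vanish. An analytic input with nonzero components has no vanishing iterated integral. Their result therefore does not reach the signals of the generators used by Astolfi (2010). This paper asks whether such signals can be preserved by any method at all.

**Problem Formulation**

We study systems
$$\dot x=A_0x+\sum_{q=1}^m u_qA_qx,\qquad x(0)=x_0,\qquad y=Cx, \tag{1}$$
driven by one fixed analytic input $u$ on an interval $[0,T]$. The question is whether there is even one minimal system whose response to $u$ is reproduced by a smaller system. If there is none, then $u$ distinguishes any two inequivalent bilinear systems, and we call it *universal*. We prove the following.

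- **(i)** For inputs that trace an algebraic curve with their derivatives, universality has a necessary and sufficient geometric criterion (Theorem 2). For instance, a solution of $\ddot u+u^k=0$ with nonzero energy is universal if and only if $k\ge4$.
- **(ii)** For each $m$ there is an explicit periodic input for which $4mn^2$ Taylor coefficients of the response separate all inequivalent systems of order at most $n$. With one output, at least $mn^2+2n$ are necessary (Corollary 1).
- **(iii)** A polynomial generator whose leading part has no Darboux polynomial gives universal inputs, for almost all initial states and all linearly independent outputs of low enough degree. This covers almost all generators of dimension at least three and degree at least two (Theorem 3).
- **(iv)** For polynomial Liénard equations we decide universality, apart from one relation between the degrees (Theorem 4). Every nonzero Van der Pol oscillation is universal.

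For the universal inputs in (i)–(iii), an observable system that satisfies the accessibility rank condition cannot be reduced even by a rational nonlinear model (Theorem 1). All results concern exact reproduction of the response.

**Prior work**

Sussmann (1979) proved that each analytic system has an input separating all its distinguishable states. Sontag and Wang (2008) showed that generic smooth inputs do this for all analytic systems at once, and that no analytic input does. For bilinear systems, Sontag, Wang and Megretski (2006) showed that steps and single pulses are insufficient for identification, whereas a family of pulses identifies generic systems. Kergus, Gosea and Petreczky (2023) relate bilinear interpolation to signal generators through truncated expansions. We know of no earlier identification theorem in which one signal from a finite-dimensional polynomial generator serves all bilinear systems of all orders.

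Several of our tools come from differential algebra. Linear independence of iterated integrals is treated by Chen (1977) and Deneufchâtel et al. (2011). It corresponds to nilpotent systems, and we reuse the latter's argument in Theorem 4. The algebraic fact behind Theorem 2(A) is known: Biswas, Hai and dos Santos (2024) determine the Galois groups of regular connections on trivial bundles over projective varieties. We give a short direct proof. The Wronskian count in Theorem 2(B) follows the classical method for multiplicity estimates; see Bertrand and Beukers (1985). The contributions here are the consequences for reduction and identification, the converse in Theorem 2(C), and the results for generators of higher dimension.

**Contents of the paper**

Section 2 fixes notation and recalls realization theory. Section 3 introduces universal inputs and rigid fields, and proves the criterion for curves. Section 4 treats polynomial generators. Section 5 gives examples.

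## 2. Preliminaries

### 2.1 Notation

Let $m\ge1$ and $Q=\{0,\dots,m\}$. For a word $v=q_1\cdots q_k\in Q^*$, put $|v|=k$ and $A_v=A_{q_k}\cdots A_{q_1}$. The empty word is $\epsilon$, and $A_\epsilon=I$.

Inputs are real analytic on $[0,T]$, with $T>0$ arbitrary. We set $u_0=1$ and $A(u)=\sum_{q\in Q}u_qA_q$. The iterated integrals are
$$V_\epsilon[u]=1,\qquad V_{vq}[u](t)=\int_0^tu_q(\tau)V_v[u](\tau)\,d\tau .$$

Let $\mathcal M$ be the field of functions meromorphic in a complex neighbourhood of $[0,T]$. A *signal field* of $u$ is a subfield of $\mathcal M$ that contains $\mathbb C$ and all $u_q$, and is closed under $d/dt$. The smallest one is denoted by $K_u$.

### 2.2 Realization of bilinear systems

The following facts are standard (Isidori, 1995). The *order* of (1) is the dimension of $x$, and its *series* is $v\mapsto CA_vx_0$. Its response is
$$y(t)=\sum_{v\in Q^*}CA_vx_0\,V_v[u](t). \tag{2}$$
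Two systems are *equivalent* if they have the same series, or, equivalently, the same response to every input.

A system of order $n$ is *observable* if the rows of the matrices $CA_v$ span $\mathbb R^{1\times n}$. Words with $|v|<n$ suffice for this. In particular, a nonzero series of a system of order $n$ is nonzero on some word shorter than $n$.

A system is *minimal* if no equivalent system has lower order. Minimal systems are observable, and equivalent minimal systems are similar.

## 3. Universal inputs for bilinear systems

**Definition 1.** An input $u$ is *preservable* if some minimal system and some system of lower order have the same response to $u$. It is *universal* if any two systems with the same response to $u$ are equivalent.

**Lemma 1.** *The following are equivalent:*

*(a) $u$ is preservable;*

*(b) $u$ is not universal;*

*(c) some observable single-output system with $x_0\neq0$ has zero response to $u$.*

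*They hold whenever there are a finite-dimensional complex subspace $W\subset\mathcal M$ and $\psi_0,\dots,\psi_m\in W$, not all zero, such that*
$$\dot W\subset\sum_{q\in Q}u_qW,\qquad \sum_{q\in Q}u_q\psi_q=0. \tag{3}$$

*Proof.* Minimality gives (a)⇒(b). For (b)⇒(c), choose an output component in which the two series differ, and take a minimal realization of their difference.

Assume (c), and let $\bar\Sigma$ be any single-output system, of order $r$. Pass the output of the system in (c) through $k>2r$ integrators starting at zero. The resulting series is nonzero and vanishes on words shorter than $k$, so its minimal order exceeds $k$. Its sum with the series of $\bar\Sigma$ has minimal order greater than $k-r>r$, and has the same response to $u$ as $\bar\Sigma$. This gives (a).

Finally, assume (3). A column $x$ of basis elements of $W$ satisfies $\dot x=A(u)x$ with constant complex matrices $A_q$. In particular, $x$ has no poles on $[0,T]$. Write $\psi_q=C_qx$, and add a state with $\dot e=\sum_qu_qC_qx$ and $e(0)=0$.

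The output $e$ is zero. Its series has the value $C_qA_vx(0)$ at the word $vq$. By (2), these values are not all zero, since some $\psi_q\ne0$. Separating real and imaginary parts gives (b). ∎

The next notion replaces the transcendental solutions of (1) by solutions that lie in the signal field.

**Definition 2 (Rigid field).** Let $K$ be a signal field of $u$. A *projective solution* is a nonzero column $p$ with entries in $K$ such that
$$\dot p=(\lambda I+B(u))p \tag{4}$$
for some $\lambda\in K$ and constant complex matrices $B_0,\dots,B_m$. The field $K$ is *rigid* if $u_0,\dots,u_m$ are linearly independent over $\mathbb C$ and every projective solution, of any size, is a $K$-multiple of a constant column.

For a system (1) and a row $\ell\in K^{1\times n}$, put $\nabla\ell=\dot\ell+\ell A(u)$. Then $\frac d{dt}(\ell x)=(\nabla\ell)x$ along every state trajectory.

**Lemma 2.** *Let $K$ be rigid, and let $\mathcal N\subset K^{1\times n}$ be a $K$-subspace with $\nabla\mathcal N\subset\mathcal N$. Then $\mathcal N$ is spanned by $\mathcal N_0=\mathcal N\cap\mathbb C^{1\times n}$, and $\mathcal N_0A_q\subset\mathcal N_0$ for all $q$.*

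*Proof.* We may assume $\mathcal N\neq0$. Let $\ell_1,\dots,\ell_r$ be a basis, and put $p=\ell_1\wedge\dots\wedge\ell_r$. The product rule gives
$$\dot p+p\sum_qu_qA_q^{[r]}=\lambda p,$$
where $A_q^{[r]}$ is the additive compound matrix and $\lambda\in K$ is the trace of the matrix of $\nabla$ in this basis. By rigidity, the Plücker vector $p$ is proportional to a constant vector. Hence $\mathcal N$ has a constant basis.

Let $\ell\in\mathcal N_0$, and let $b$ be a constant column annihilated by $\mathcal N_0$. Then $0=(\nabla\ell)b=\sum_qu_q\,\ell A_qb$. Independence of the $u_q$ gives $\ell A_qb=0$. As $b$ was arbitrary, $\ell A_q\in\mathcal N_0$. ∎

**Theorem 1 (No exact reduction).** *Suppose that $u$ has a rigid signal field.*

*(A) The input $u$ is universal.*

*(B) Let (1) be observable of order $n$. Assume that the Lie algebra $\mathfrak g$ generated by $A_0,\dots,A_m$ satisfies $\mathfrak gx_0=\mathbb R^n$. Suppose that the response to $u$ is reproduced by*
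$$\dot\zeta=F(\zeta,u),\qquad y=G(\zeta,u),\qquad \zeta(t)\in\mathbb R^r,$$
*where $F,G$ are rational, with denominators that do not vanish along the trajectory. Then $r\ge n$.*

Part (B) says that allowing rational reduced models does not save a single state.

*Proof.* **Part (A).** Let $K$ be the rigid field, and consider an observable system. The $K$-span of the rows of $C,\nabla C,\nabla^2C,\dots$ is stable under $\nabla$. By Lemma 2 it contains the rows of every $CA_v$, so it equals $K^{1\times n}$. Since $y^{(i)}=(\nabla^iC)x$, each component of $x$ is a $K$-linear combination of derivatives of the outputs. Thus $y=0$ implies $x_0=0$, and Lemma 1 applies.

**Part (B).** The monomials in $x(t)$ of degree at most $k$ form the state of a bilinear system. Their $K$-linear relations form a $\nabla$-stable subspace. By Lemma 2, it is spanned by a space $\mathcal N_0$ of complex polynomials that vanish along $x(t)$. Moreover, $\mathcal N_0$ is closed under differentiation along each field $A_qx$, and hence along every field in $\mathfrak g$.

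Suppose $\mathcal N_0\ne0$, and take a nonzero element with the least order of vanishing at $x_0$. This order is positive. Since $\mathfrak gx_0=\mathbb R^n$, differentiation along some field in $\mathfrak g$ lowers it, a contradiction. Therefore $x_1(t),\dots,x_n(t)$ are algebraically independent over $K$.

The field $K(\zeta_1(t),\dots,\zeta_r(t))$ is closed under differentiation and contains the outputs. By the proof of (A), it contains all $x_i(t)$. Comparing transcendence degrees gives $r\ge n$. ∎

Now suppose that $K_u$ has transcendence degree one over $\mathbb C$. For a scalar input, this means that $u$ is nonconstant and satisfies a nontrivial polynomial equation $P(u,\dot u)=0$.

Differentiating the algebraic relations shows that $K_u=\mathbb C(u,\dot u)$. So $K_u$ is the function field of a compact Riemann surface $X$, whose genus we denote by $g$. The meromorphic form $d\psi/\dot\psi$ is the same for every nonconstant $\psi\in K_u$. We call it $dt$, and put
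$$\omega_q=u_q\,dt,\qquad q\in Q .$$

**Theorem 2 (Criterion for curves).** *Let $K_u$ have transcendence degree one.*

*(A) If $\omega_0,\dots,\omega_m$ are holomorphic on $X$ and linearly independent over $\mathbb C$, then $K_u$ is rigid and $u$ is universal.*

*(B) In that case, consider two systems whose orders sum to at most $N$, and put*
$$\kappa(N)=(N-1)\big((g-1)N+1\big).$$
*If their responses have the same derivatives of orders $0,\dots,\kappa(N)$ at one time $t_0\in[0,T]$, then the systems are equivalent.*

*(C) In every other case, $u$ is preservable.*

The hypothesis of (A) forces $g\ge m+1$. Thus a curve of genus zero or one never gives a universal input.

*Proof.* **Part (A).** Write (4) as
$$dp=\Big(\lambda\,dt\,I+\sum_qB_q\omega_q\Big)p .$$
At a point $a\in X$ with local coordinate $s$, let $k_a=\min_i\operatorname{ord}_ap_i$. Then $p=s^{k_a}\tilde p$, where $\tilde p$ is holomorphic and $\tilde p(a)\ne0$. A component of $\tilde p$ that is nonzero at $a$ shows that $\lambda\,dt-k_a\,ds/s$ is holomorphic there. By the residue theorem, $\sum_ak_a=0$.

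Every nonzero component of $p$ satisfies $\operatorname{ord}_ap_i\ge k_a$ and $\sum_a\operatorname{ord}_ap_i=0$. Hence $\operatorname{ord}_ap_i=k_a$ for all $a$. The nonzero components have the same divisor, so their ratios are constant. Thus $K_u$ is rigid, and Theorem 1 applies.

**Part (B).** Suppose that the systems are inequivalent. A suitable component of their difference has an observable realization of order $n$, with $1\le n\le N$, $x_0\ne0$ and scalar response $y$.

By the proof of Theorem 1(A), the rows $\nabla^iC$ span $K_u^{1\times n}$. Their span stops growing at the first linear dependence. Hence
$$\Delta=\det\big(C;\nabla C;\dots;\nabla^{n-1}C\big)\neq0 .$$

In a local coordinate $s$ on $X$, put $\nabla_s=(dt/ds)\nabla$. Then
$$\nabla_s\ell=\frac{d\ell}{ds}+\ell\sum_qA_q\frac{\omega_q}{ds},$$
so all rows $\nabla_s^iC$ are holomorphic. They arise from the rows $\nabla^iC$ by a triangular matrix with diagonal entries $(dt/ds)^i$. Therefore $\Delta\,(dt)^{n(n-1)/2}$ is a nonzero holomorphic differential of weight $n(n-1)/2$. Counted with multiplicity, it has exactly $(g-1)n(n-1)$ zeros.

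On $K_u$, the order of vanishing at $t_0$ equals $e\operatorname{ord}_a$ for some $a\in X$ and some integer $e\ge1$. If $s\in K_u$ is a local coordinate at $a$, then $\dot s\in K_u$ has order $e-1$ at $t_0$. This must be a multiple of $e$. So $e=1$, and $dt=ds/\dot s$ has order zero at $a$. Consequently
$$\operatorname{ord}_{t_0}\Delta\le(g-1)n(n-1).$$

Let $\Phi(t)$ be a fundamental matrix of the state equation with first column $x(t)$. The Wronskian of the entries of $C\Phi$ is $\Delta\det\Phi$. The first column of the Wronskian matrix is $(y,\dot y,\dots,y^{(n-1)})^T$. Hence
$$\operatorname{ord}_{t_0}y\le n-1+\operatorname{ord}_{t_0}\Delta\le\kappa(n)\le\kappa(N),$$
contrary to the hypothesis.

**Part (C).** If the forms are dependent, then (3) holds with $W=\mathbb C$. Otherwise some $\eta_0=\omega_i$ has a pole. Take $\eta_1=\omega_j$ with $j\ne i$, and define
$$\varphi=\eta_1/\eta_0,\qquad \theta\psi=d\psi/\eta_0,\qquad K'=\mathbb C(\varphi,\theta\varphi).$$
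The function $\varphi$ is nonconstant, and $\theta\varphi$ is algebraic over $\mathbb C(\varphi)$. Hence $K'$ is closed under $\theta$.

Let $X'$ be the compact Riemann surface of $K'$. The forms $\eta_0=d\varphi/\theta\varphi$ and $\eta_1=\varphi\eta_0$ are defined on $X'$. Holomorphic forms pull back to holomorphic forms, so $\eta_0$ has a pole $a_0\in X'$.

We define $W$ by local conditions, as in the construction of singular curves (Serre, 1988, Ch. IV). Let $S$ be the finite set of common zeros of $\eta_0$ and $\eta_1$. For $a\in S$, choose a local coordinate $s\in K'$ and primitives $I_0,I_1\in s\mathbb C[[s]]$ of $\eta_0,\eta_1$. Put
$$\mathcal R_a=\mathbb C[[I_0]][I_1].$$

The ring $\mathbb C[[s]]$ is generated over $\mathbb C[[I_0]]$, as a module, by finitely many powers of $s$. So the fraction field of $\mathcal R_a$ is algebraic over $\mathbb C((I_0))$, and is closed under $\theta=d/dI_0$. It therefore contains $\varphi=\theta I_1$ and $\theta\varphi$, and hence $s$. A common denominator for those finitely many powers of $s$ gives an integer $c_a\ge0$ with
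$$s^{c_a}\mathbb C[[s]]\subset\mathcal R_a .$$

Put $\mathcal R_{a_0}=s^{-k}\mathbb C[[s]]$, where $k$ will be large. At all remaining points put $\mathcal R_a=\mathbb C[[s]]$. Set $c_a=0$ outside $S$. At every point,
$$d\mathcal R_a\subset\mathcal R_a\eta_0+\mathcal R_a\eta_1. \tag{5}$$
On $S$ this is the chain rule. At $a_0$ it follows from the pole of $\eta_0$. At any other point, one of the two forms has order at most zero.

Let $W$ be the set of $\psi\in K'$ that lie in $\mathcal R_a$ for every $a$. This space is finite-dimensional. Define a divisor $E$ by
$$E(a)=c_a+\max(0,-\operatorname{ord}_a\varphi)-k\,\mathbf 1_{a=a_0}.$$
If $\operatorname{ord}_a\chi\ge E(a)$, then both $\chi$ and $\varphi\chi$ lie in $\mathcal R_a$.

For large $k$, the Riemann–Roch theorem (Serre, 1988, Ch. II) gives two facts:

1. Some nonzero $\chi\in K'$ has $\operatorname{ord}_a\chi\ge E(a)$ for all $a$.
2. Given Laurent series $\chi_a$, all but finitely many zero, some $\chi\in K'$ has $\operatorname{ord}_a(\chi-\chi_a)\ge E(a)$ for all $a$.

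Let $\psi\in W$. By (5), we can write $\theta\psi=\psi_{0,a}+\varphi\psi_{1,a}$ with $\psi_{0,a},\psi_{1,a}\in\mathcal R_a$. We may take $\psi_{1,a}=0$ wherever $\eta_0$ has no zero. Fact 2 gives $\psi_1\in K'$ with $\operatorname{ord}_a(\psi_1-\psi_{1,a})\ge E(a)$ for all $a$. Then $\psi_1\in W$. The function
$$\psi_0=\theta\psi-\varphi\psi_1=\psi_{0,a}-\varphi(\psi_1-\psi_{1,a})$$
also lies in every $\mathcal R_a$, and so in $W$. Thus $\dot\psi=u_i\psi_0+u_j\psi_1\in u_iW+u_jW$.

Fact 1 gives nonzero elements $\chi,\varphi\chi\in W$, and $u_i(\varphi\chi)-u_j\chi=0$. So (3) holds. ∎

**Corollary 1 (One periodic experiment).** *Let $w$ be the periodic solution of*
$$\ddot w+(m+2)w^{2m+3}=0,\qquad w(0)=0,\quad\dot w(0)=1, \tag{6}$$
*and let $u=(w,w^2,\dots,w^m)$. Two systems of order at most $n$ are equivalent if their responses to $u$ share their first $4mn^2$ Taylor coefficients at one time.*

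*No fixed collection of fewer than $mn^2+2n$ samples or derivatives of responses, to any inputs, separates all inequivalent single-output systems of order $n$.*

*Proof.* The curve $\dot w^2=1-w^{2m+4}$ has genus $m+1$. The forms $\omega_q=w^q\,dw/\dot w$, for $0\le q\le m$, are its standard basis of holomorphic forms. Theorem 2(B) applies with
$$\kappa(2n)=(2n-1)(2mn+1)<4mn^2.$$

For the lower bound, minimal single-output systems form a nonempty open set of dimension $(m+1)n^2+2n$. Any $L$ samples or derivatives define a smooth map from this set to $\mathbb R^L$. Near a point of maximal rank, its level sets are manifolds of codimension at most $L$. If the map separates inequivalent systems, each level set lies in one similarity orbit, of dimension $n^2$. Hence $L\ge mn^2+2n$. ∎

**Remark 1 (Persistent excitation).** Let $u$ be universal, periodic and analytic on $\mathbb R$, and let (1) be observable. A response that vanishes on an interval vanishes everywhere, and so has $x_0=0$. The observability Gramian on $[t,t+\tau]$ is therefore positive definite for every $\tau>0$. By continuity and periodicity, this holds uniformly in $t$. Thus the input of Corollary 1 makes every observable bilinear system with $m$ inputs uniformly completely observable.

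## 4. Universal inputs from polynomial generators

Consider a generator
$$\dot z=f(z),\qquad u=h(z),\qquad z\in\mathbb R^\nu, \tag{7}$$
with $f$ and $h$ polynomial. Let $d$ be the degree of $f$, and let $\bar f$ be its homogeneous part of degree $d$. Write $L_f$ for differentiation along $f$.

A *Darboux polynomial* of $\bar f$ is a nonconstant complex polynomial $P$ that divides $L_{\bar f}P$. If one exists, its leading form is a homogeneous one. A trajectory is *Zariski dense* if no nonzero polynomial vanishes along it.

**Theorem 3 (Generic generators).** *Let $d\ge2$, and assume that $\bar f$ has no Darboux polynomial. Let $1,h_1,\dots,h_m$ be linearly independent. Assume $\deg h_1\le d-1$ if $m=1$, and $\deg h_q\le d-2$ for all $q$ if $m>1$.*

*(A) For every Zariski dense trajectory, $\mathbb C(z(t))$ is a rigid signal field of $u$. In particular, $u$ is universal.*

*(B) Almost every initial state gives a Zariski dense trajectory.*

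*(C) If $\nu\ge3$, the assumption on $\bar f$ holds for almost every $f$ of degree $d$.*

Here "almost every" refers to Lebesgue measure. The terms of $f$ of lower degree are unrestricted.

*Proof.* **Part (A).** Density identifies the signal field with $\mathbb C(z)$, equipped with the derivation $L_f$. Let $p$ satisfy (4). Multiplying $p$ by a nonzero rational function only changes $\lambda$. So we may assume that the entries of $p$ are polynomials without a common factor.

Since $\lambda p=L_fp-B(h)p$, the function $\lambda$ is a polynomial of degree at most $d-1$. Let $r=\deg p$, and let $\bar p\ne0$ be the part of $p$ of degree $r$. Let $\bar\lambda$ and $\bar h_1$ be the parts of $\lambda$ and $h_1$ of degree $d-1$, which may be zero. Comparing terms of degree $r+d-1$ gives
$$L_{\bar f}\bar p=(\bar\lambda I+\bar h_1B_1)\bar p .$$

After a constant change of basis, $B_1$ is lower triangular. The first nonzero entry $P$ of $\bar p$ then divides $L_{\bar f}P$. By assumption $P$ is constant. So $r=0$, and $p$ is constant.

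**Part (B).** The preceding argument takes place in $(\mathbb C(z),L_f)$ and needs no trajectory. Applied to $p=(1,\psi)^T$ with $\lambda=0$ and $B=0$, it shows that $L_f\psi=0$ implies $\psi\in\mathbb C$.

The monomials of degree at most $k$ are thus independent over the constants of $L_f$. Their Wronskian with respect to $L_f$ is therefore a nonzero polynomial. It vanishes at $z(0)$ whenever the trajectory satisfies a nontrivial polynomial equation of degree at most $k$. Taking the union over $k$ gives a null set of initial states.

**Part (C).** For nonzero $P$ homogeneous of degree $r$, divisibility of $L_{\bar f}P$ by $P$ is a closed rank condition on $(\bar f,[P])$. Since $[P]$ ranges over a projective space, the fields with such a Darboux polynomial form an algebraic set. It suffices to exhibit one field outside all of these sets.

Jouanolou (1979) proved that $(z_2^d,z_3^d,z_1^d)$ has no Darboux polynomial for $d\ge2$. This settles $\nu=3$.

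Given an example $\bar f$ in $\nu$ variables, append the equation $\dot z_{\nu+1}=H(z_1,\dots,z_\nu)$. Here $H$ is a form of degree $d$ outside the linear span of $\bar f_1,\dots,\bar f_\nu$. Suppose that the new field has a homogeneous Darboux polynomial $P=\sum_{i\le k}P_iz_{\nu+1}^i$ with $P_k\ne0$, and write its derivative as $\Lambda P$.

Comparing degrees in $z_{\nu+1}$ shows that $\Lambda$ does not involve this variable. Hence $L_{\bar f}P_k=\Lambda P_k$. So $P_k$ is constant, $\Lambda=0$ and $k\ge1$. By homogeneity, $P_{k-1}$ is a linear form. The next coefficient gives $L_{\bar f}P_{k-1}+kP_kH=0$, contrary to the choice of $H$. ∎

The classical planar oscillators are not covered by Theorem 3. We treat them by rescaling at large amplitude, in the manner of Painlevé's small-parameter method.

**Theorem 4 (Liénard oscillators).** *Let $u$ be a nonconstant scalar solution of*
$$\ddot u+D(u)\dot u+R(u)=0, \tag{8}$$
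*where $D$ and $R$ are real polynomials of degrees $\alpha$ and $\beta$, with $\deg0=-\infty$.*

*(A) If $\alpha\le1$ and $\beta\le3$, then $u$ is preservable.*

*(B) Suppose that $\alpha\ge2$ or $\beta\ge4$, and that $\beta\ne2\alpha+1$. If $(u,\dot u)$ is Zariski dense, then $u$ is universal.*

Solutions that are not Zariski dense are decided by Theorem 2. The only case left open is that of dense solutions with $\beta=2\alpha+1\ge5$.

*Proof.* **Part (A).** Condition (3) holds with $W=\operatorname{span}\{1,u,u^2,\dot u\}$, $\psi_0=u$ and $\psi_1=-1$.

**Part (B).** Suppose that a system of order $n$ satisfies Lemma 1(c).

*Step 1: passing to all solutions of (8).* Write (8) as $\dot z=f(z)$ with $z=(u,\dot u)$. Define polynomial rows by
$$C_0=C,\qquad C_{i+1}=L_fC_i+C_i(A_0+z_1A_1).$$
For any solution of (8) and any initial state, $y^{(i)}=C_i(z)x$.

Along the given trajectory, all these rows annihilate $x(t)\ne0$. By density, all their $n\times n$ minors vanish identically. So the rows have a common unit null vector at every $z\in\mathbb R^2$. By analyticity, every solution of (8) gives zero response from some unit initial state.

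*Step 2: rescaling.* Put $\delta=\max\{\alpha,(\beta-1)/2\}$, so that $\delta>1$. Let $u_\rho$ solve (8) with $u_\rho(0)=0$ and $\dot u_\rho(0)=\rho^{1+\delta}$. Write $u_\rho(t)=\rho\,w_\rho(s)$, where $s=\rho^\delta t$. Then
$$w_\rho''+\rho^{-\delta}D(\rho w_\rho)w_\rho'+\rho^{-1-2\delta}R(\rho w_\rho)=0,\qquad w_\rho(0)=0,\quad w_\rho'(0)=1.$$
As $\rho\to\infty$, the functions $w_\rho$ converge uniformly on some interval $[0,s_0]$ to a solution $w$ of the limit equation. Integrating that equation once gives, for some $b\ne0$,
$$w'=1-bw^{\alpha+1}\ \text{ if }\beta<2\alpha+1,\qquad (w')^2=1-bw^{\beta+1}\ \text{ if }\beta>2\alpha+1. \tag{9}$$
In the first case $\alpha\ge2$, and in the second $\beta\ge4$.

Let $x_\rho$ be the unit initial state given by Step 1 for $u_\rho$. For a word $v$ with $k_0$ zeros and $k_1$ ones, put
$$c_\rho(v)=\rho^{-\delta k_0-(\delta-1)k_1}\,CA_vx_\rho .$$
By (2),
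$$\sum_vc_\rho(v)V_v[w_\rho]=0\quad\text{on }[0,s_0]. \tag{10}$$

Fix an integer $L$ with $(\delta-1)L>\delta(n-1)$; then $L\ge n$. Let $\mu_\rho=\max_{|v|<L}|c_\rho(v)|$. Observability gives $\mu_\rho\ge\mu_0\rho^{-\delta(n-1)}$ for some $\mu_0>0$.

For $k\ge L$, the words of length $k$ contribute at most $(M\rho^{1-\delta})^k$ to (10), where $M$ is independent of $\rho$ and $k$. Their total contribution is $O(\rho^{-(\delta-1)L})=o(\mu_\rho)$. Divide (10) by $\mu_\rho$, and pass to a subsequence along which the coefficients with $|v|<L$ converge. The limit is a nontrivial finite linear relation among the $V_v[w]$.

*Step 3: no such relation exists.* Let $K_w=\mathbb C(w,w')$. We claim that no nonzero function $b_0+b_1w$, with $b_0,b_1\in\mathbb C$, has a primitive in $K_w$. In the first case of (9), the form $(b_0+b_1w)\,dw/w'$ has a nonzero residue. In the second case it is a nonzero holomorphic form. In neither case is it exact.

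Order words by length and then lexicographically. Among nontrivial finite relations $\sum_vr_vV_v[w]=0$ with $r_v\in K_w$, choose one whose largest word $v^*$ is least. Normalize it by $r_{v^*}=1$. Clearly $v^*\neq\epsilon$. Differentiation gives
$$\sum_v\big(r_v'+r_{v0}+w\,r_{v1}\big)V_v[w]=0 .$$
Only words smaller than $v^*$ occur here, so every coefficient vanishes.

It follows that $r_v$ is constant whenever $|v|=|v^*|$. Now write $v^*=vq$. Then $r_{v0}+w\,r_{v1}=-r_v'$, where $r_{v0}$ and $r_{v1}$ are constants and one of them equals $1$. This contradicts the claim. ∎

**Corollary 2.** *For $\mu\ne0$, every nonzero solution of the Van der Pol equation $\ddot u+\mu(u^2-1)\dot u+u=0$ is universal.*

*Proof.* Odani (1995) proved that this equation has no invariant algebraic curve in the phase plane. Its only constant solution is zero, so every nonzero trajectory is Zariski dense. Apply Theorem 4(B) with $\alpha=2$ and $\beta=1$. ∎

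## 5. Examples

Every signal of a linear generator is preservable. Indeed, (3) holds with $W=\operatorname{span}\{1,z_1,\dots,z_\nu\}$, $\psi_0=u_1$, $\psi_1=-1$ and the other $\psi_q$ zero. For instance, consider
$$\dot x_1=0,\qquad \dot x_2=ux_1,\qquad \dot x_3=x_2-x_1,\qquad \dot x_4=x_3+ux_1,$$
with $y=x_4$ and $x_0=(1,0,0,0)^T$. Its response is $V_1+V_{100}-V_{00}$, which vanishes for $u=\sin t$. For the oscillation (6) with $m=1$, we have $u=t-t^7/14+\cdots$ and $y=t^4/24+O(t^8)$. This agrees with the bound $\kappa(4)=15$ on the order of vanishing.

Next, let $u$ be a nonconstant solution of $\dot u^2=P(u)$, with $P$ a polynomial. The forms $du/\dot u$ and $u\,du/\dot u$ are both holomorphic exactly when $P$ is squarefree of degree at least five. By Theorem 2, these are exactly the universal cases. For $\ddot u+u^k=0$ with integer $k\ge1$ and nonzero energy, this gives the threshold $k\ge4$ stated in the introduction. All Duffing oscillations, damped or undamped, are preservable by Theorem 4(A).

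Finally, the degree bound for $m=1$ in Theorem 3 cannot be raised. Take $\dot z=(z_2^d,z_3^d,z_1^d)$ with $d\ge2$. Along a Zariski dense trajectory, $u=z_1^k$ is universal for $1\le k\le d-1$. For $u=z_1^d$, give $z_1,z_2,z_3$ the weights $d^2,d,1$, and let $W$ consist of the polynomials in $z(t)$ of weight at most $d^3$. Then $\dot W\subset W+uW$ and $1,u\in W$, so $u$ is preservable.

## 6. Conclusion

Nice selections can preserve switching inputs, and every signal of a linear generator allows some exact reduction. Simple periodic signals of nonlinear generators can allow none, and each such signal identifies all bilinear systems. For signals on an algebraic curve, the two cases are separated by a geometric criterion, and in the universal case quadratically many Taylor coefficients suffice.

We have not classified generators whose leading part has Darboux polynomials, apart from the cases above. Dense Liénard trajectories with $\beta=2\alpha+1\ge5$ also remain open. A further problem is to bound from below the approximation error of reduced models along universal inputs.
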